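\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lev}{\operatorname{lev}}

\begin{document}

\title{A Logarithmic Law for Information Freshness over FCFS Multi-Hop Paths When Packets Keep Their Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queueing models of the Age of Information (AoI) in relay networks usually give a packet a new, independent service time at every hop. We remove this assumption on a path of $K$ First Come First Serve links with Poisson updates, independent erasures, and Poisson cross traffic that joins at any node and leaves at random. Link rates are bounded above and below, and loads are bounded away from one. For exponential packet lengths, we prove that the average AoI is
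\[
\frac1\nu+\sum_{k=1}^K\frac{\ln(1+N_k)}{\mu_k}+O(K\ln\ln H).
\]
Here $\nu$ is the rate of delivered updates, $\mu_k$ is the rate of link $k$, and $N_k$ is the traffic on that link, weighted by the number of hops it has traveled. The parameter $H$ is at most of order $K$, and is bounded when cross flows are short and updates are sent at rate $O(1/K)$. A quantile replaces the logarithm for a class of other light-tailed lengths. The sum is the exact leading term of the delay whenever it dominates the error. For exponential lengths and error-free links, we deduce when Kleinrock's independence assumption predicts the right order of delay on a homogeneous path, and we show that with short cross flows the best update rate has order $1/K$. The results are asymptotic, and the constants in the error term are not evaluated.
\end{abstract}

\section{Introduction}

An update that crosses a Low Earth Orbit (LEO) constellation is stored and forwarded by one satellite after another. On each link it competes with traffic that joins and leaves along the way. Tracking services judge such a connection by the Age of Information (AoI), the time since the generation of the newest delivered update~\cite{kaul}, and by the Peak AoI (PAoI), its value just before a delivery.

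Chiariotti, Vikhrova, Soret and Popovski~\cite{source} modeled this connection as $K$ queues in series with unequal rates, erasures and overlapping cross traffic. They noted that service times depend on packet length and link quality, took them to be independent across links for tractability, and left the correlated system open. Their simplification is Kleinrock's independence assumption~\cite{kleinrock}. It makes every node an $M/M/1$ queue, so that the delay is linear in $K$.

A real packet keeps its length. A long packet is slow on every link, and First Come First Serve (FCFS) relays do not let anything pass it. A convoy forms behind it and collects cross traffic. The streams inside the network are then no longer Poisson, and nodes cannot be analyzed one at a time. It is commonly argued that enough mixing of traffic restores the independent model, which raises the question of how much mixing is enough.

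In this paper, we analyze the path of~\cite{source} with persistent packet lengths and fixed link rates. We find that a single statistic per link governs the delay: the \emph{hop-weighted load} $N_k$, obtained by multiplying the rate of each stream on link $k$ by the number of links it has used so far. Summed along the path, and up to an error that we bound, link $k$ costs the transmission time of the longest of about $1+N_k$ packets. The factor $1/(1-\text{load})$, on which the $M/M/1$ formulas are built, does not appear in this term.

Sec.~\ref{sec:related} reviews earlier work and lists our contributions, and Sec.~\ref{sec:model} defines the model. The main theorem is stated and proved in Sec.~\ref{sec:bounds}. We apply it to three topologies in Sec.~\ref{sec:eval} and conclude in Sec.~\ref{sec:concl}.

\section{Related work and contributions}\label{sec:related}

The AoI literature is surveyed in~\cite{survey}. For multi-hop systems, Yates~\cite{yates} found the age in lines of preemptive memoryless servers, and Bedewy, Sun and Shroff~\cite{bedewy} proved optimality properties of serving the newest packet first. FCFS tandems are studied in~\cite{source,kam,kouk,miguelez}. These works take service times to be independent across hops.

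Persistent lengths have a longer history in the study of delay. Boxma~\cite{boxma} solved two identical queues in series. Vinogradov~\cite{vino} treated longer tandems without cross traffic, where the delay per node grows logarithmically for exponential lengths; see also the account in~\cite{blc}. Le Gall~\cite{legall} used tandem models to evaluate local delays in networks where some traffic leaves the path.

The closest result that we know is due to Burchard, Liebeherr and Ciucu~\cite{blc}. They proved that delays can grow as $\Theta(K\log K)$ on a path with cross traffic at each node. Their upper bound allows much more general arrivals than ours. Their lower bound uses a tandem in which packets keep their service times, and the blocking effect of a long packet is also the starting point of our lower bound. Their result gives the order of growth for a flow of fixed rate. It does not give the leading constant under cross traffic, or the effect of cross flows that share many links.

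Our proof uses two further known ideas. One is to trace busy periods backwards and charge each cross packet only once, as in network calculus~\cite{pmoo}. The other is the relation between tandem queues and last-passage percolation~\cite{gw}, from which we take an estimate of Martin~\cite{martin}. On their own, these ideas lose a load-dependent factor. We remove it by showing that the competing packets are held up by convoys too.

Our contributions are as follows. All assume Poisson traffic, bounded link rates and loads bounded away from one.
\begin{itemize}
\item For FCFS relays and lengths satisfying a light-tail condition, we give an explicit formula for the delay and average AoI of every flow, with error $O(K\ln\ln H)$. The arrival rates, leaving probabilities and erasure probabilities may vary freely along the path. We also bound the PAoI tail in the presence of erasures.
\item For the error-free line network of~\cite{source} with exponential lengths, the least AoI averaged over sources under FCFS is $(\frac12+o(1))K\ln K$. With equal source rates, the two age-aware schedulers of~\cite{source} improve no source's AoI by more than $O(K\ln\ln K)$.
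\item For error-free paths with exponential lengths and short cross flows, the AoI is linear in $K$ only if the update rate has order $1/K$. The rate suggested by the approximation in~\cite{source} loses a factor of order $\ln K$.
\item For homogeneous error-free paths with exponential lengths and a fixed positive cross load, we give a necessary and sufficient condition for the independence assumption to predict the right order of delay.
\end{itemize}

\section{System model}\label{sec:model}

The connection has $K$ links. Node $k$ holds the packets for link $k$ in an infinite FCFS buffer and forwards only fully received packets. Ties are broken by a fixed rule. Updates enter node 1 as a Poisson process of rate $\lambda$, and cross packets enter node $k$ as a Poisson process of rate $\theta_k$. We say that a packet is \emph{born} when and where it enters.

After transmission on link $k$, a packet is erased with probability $\varepsilon_k<1$. A cross packet that is not erased leaves the path with probability $\psi_k$. Each packet has a length $L>0$ of mean 1 and occupies link $k$ for time $L/\mu_k$, \emph{with the same $L$ on all links}. Lengths are identically distributed, and arrivals, lengths, erasures and leaving decisions are mutually independent.

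Define
\[
p_s(k)=\prod_{i=1}^k(1-\varepsilon_i),\qquad
q(j,k)=\prod_{i=j}^{k-1}(1-\psi_i)(1-\varepsilon_i),\qquad
\bar\theta_k=\sum_{j=1}^k\theta_jq(j,k).
\]
The packet rate on link $k$ is $\Lambda_k=\lambda p_s(k-1)+\bar\theta_k$. We assume that there are positive constants $\mu_{\min},\mu_{\max},\kappa$ and $\rho<1$ such that
\begin{align}
&\mu_{\min}\le\mu_k\le\mu_{\max},\qquad \Lambda_k\le\rho\mu_k &&\text{for all }k,\label{A1}\\
&\PP(L>x+\kappa)\le e^{-1}\PP(L>x) &&\text{for all }x\ge0.\label{A2}
\end{align}
Exponential, gamma, geometric and hyperexponential lengths satisfy~\eqref{A2}. Loynes' construction~\cite{loynes}, applied node by node, gives a stationary regime with finite busy periods. We work in this regime.

The symbols $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\rho,\mu_{\min},\mu_{\max}$ and the law of $L$. We write $\|X\|_n=(\E|X|^n)^{1/n}$.

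\subsection{Ranks, routes and the hop-weighted load}

Let $\varphi(y)=\inf\{x\ge0:\PP(L>x)\le e^{-y}\}$. We can write $L=\varphi(R)$, where the \emph{rank} $R$ is exponential with mean 1. For exponential lengths, $\varphi(y)=y^+$. In general, $\varphi$ is nondecreasing, $\varphi(0)=0$, and~\eqref{A2} gives
\begin{equation}\label{lip}
\varphi(y+z)\le\varphi(y)+\kappa(1+z),\qquad y\in\mathbb R,\ z\ge0.
\end{equation}

We draw the erasures and leaving decisions of a packet at its birth. Its \emph{route} is the interval $f=[a,b]$ of links on which it is transmitted. Different routes carry independent Poisson streams, whose rates we call $r_f$. Two packets keep their order on all the links they share.

The hop-weighted load is
\begin{equation}\label{Nk}
N_k=\sum_{f=[a,b]\ni k}(k-a+1)r_f
=k\lambda p_s(k-1)+\underbrace{\sum_{j=1}^k(k-j+1)\theta_jq(j,k)}_{N_k^{\rm c}}.
\end{equation}
We set
\begin{equation}
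\ell_k=\ln(1+N_k),\qquad \Phi_{a,b}=\sum_{k=a}^b\frac{\varphi(\ell_k)}{\mu_k}.
\end{equation}

Errors are measured by any number $H\ge16$ such that
\begin{equation}\label{H}
\lambda K\le H,\quad\text{and either}\quad K\le H\quad\text{or}\quad q(k,k+1)\le1-1/H\ \text{ for all }k<K.
\end{equation}
One can always take $H$ of order $K$. Table~\ref{tab} collects the notation.

\begin{table}[t]
\centering
\caption{Main symbols}\label{tab}
\begin{tabular}{ll|ll}
\toprule
$\mu_k$, $\Lambda_k$ & Rate of link $k$, traffic on it & $R$, $\varphi(R)$ & Rank and length of a packet\\
$r_f$ & Rate of route $f$ & $N_k$, $\ell_k$ & Hop-weighted load, $\ln(1+N_k)$\\
$\nu$ & Rate of a delivered flow & $\Phi_{a,b}$ & Main term of the delay\\
$Y$, $T$ & Interarrival time, delay & $H$ & Error parameter in \eqref{H}\\
$\bar\Delta$, $\xi$ & Average AoI, PAoI & $B$, $\beta$ & $\ln H$, $\ln\ln H$\\
\bottomrule
\end{tabular}
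\end{table}

\subsection{Average AoI and PAoI}

A \emph{flow} is an independent thinning of the packets of one route, all of which are delivered at the end of that route. The delivered updates of the source form a flow with route $[1,K]$ and rate $\nu=\lambda p_s(K)$.

Let $T$ be the delay of a typical packet of a flow of rate $\nu$, and let $Y$ be the time from the birth of its predecessor to its own birth. Deliveries are in order, so the usual area computation~\cite{kaul} gives
\begin{equation}\label{age}
\bar\Delta=\frac1\nu+\nu\,\E[YT],\qquad \xi=Y+T.
\end{equation}
By Slivnyak's theorem, the typical packet can be represented as a \emph{tagged} packet added to the Poisson input at time 0.

In the independent exponential model, the time spent at node $k$ is exponential with rate $\alpha_k=\mu_k-\Lambda_k$. In that model, the source has $\E[T]=\sum_k1/\alpha_k$ and $\bar\Delta=1/\nu+O(K)$.

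\section{Matching bounds on the Age of Information}\label{sec:bounds}

\begin{theorem}\label{main}
Assume~\eqref{A1} and~\eqref{A2}, and let $H\ge16$ satisfy~\eqref{H}. Under FCFS, every flow with route $[a,b]$ and rate $\nu>0$ satisfies
\begin{align}
\|T-\Phi_{a,b}\|_2&\le CK\ln\ln H,\label{main1}\\
\Big|\bar\Delta-\frac1\nu-\Phi_{a,b}\Big|&\le CK\ln\ln H,\label{main2}\\
\PP\big(\xi>CK\ln H+z(K+1/\nu)\big)&\le Ce^{-cz},\qquad z\ge0.\label{main3}
\end{align}
\end{theorem}

The theorem identifies the leading term of the delay when $\Phi_{a,b}$ is much larger than $K\ln\ln H$. For bounded lengths this never happens, and it gives only an upper bound. For exponential lengths and the route $[1,K]$, the scale $K+1/\nu$ in~\eqref{main3} is the right one, because $\xi\ge Y+LK/\mu_{\max}$.

Put $B=\ln H$ and $\beta=\ln B$. Condition~\eqref{H} survives an increase of $H$, so we may assume that $H$ exceeds a large constant. We will use two consequences of~\eqref{H}. First, $N_k^{\rm c}=\sum_{j\le k}\bar\theta_jq(j,k)\le\mu_{\max}H$, so
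\begin{equation}\label{ellB}
\ell_k\le B+C,\qquad\varphi(\ell_k)\le CB.
\end{equation}
Second, for every integer $n>H^2$,
\begin{equation}\label{long}
\PP(\text{a given cross packet uses at least $n$ links})\le e^{-(n-1)/H}\le Cn^{-4}.
\end{equation}
In the proofs, the tagged packet may also be a \emph{probe} of length and rank zero, which waits for its turn but delays no other packet.

\subsection{Uniform estimates on the input}

A \emph{path} is a sequence of times $\mathbf t=(t_0\le t_1\le\dots\le t_K)$. It \emph{touches} a packet with route $[a,b]$ if that packet is born in $[t_{a-1},t_b]$. For $v\ge1$, let $\Pi_v$ be the set of paths contained in $[-vK,vK]$. The next three lemmas hold for all such paths at once, so we can later apply them to a path that depends on the traffic.

\begin{lemma}\label{windows}
Fix $v\ge1$, $z\ge0$ and a set $\mathcal F$ of routes, with total rate $\Lambda_k^{\mathcal F}$ on link $k$. With probability at least $1-e^{-cz}$, the following holds for all $\mathbf t\in\Pi_v$ and all $w_k\ge0$ with $\sum_kw_k\le2vK$. The Poisson packets that have a route $f=[a,b]\in\mathcal F$ and are born in $[t_{a-1},\,t_{a-1}+\sum_{k\in f}w_k]$ have total length at most
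\[
\rho^{-1/2}\sum_k\Lambda_k^{\mathcal F}w_k+CK\ln(2v)+z.
\]
\end{lemma}

\begin{proof}
For fixed $\mathbf t$ and $\mathbf w$, the total length $X$ is compound Poisson with mean $m=\sum_k\Lambda_k^{\mathcal F}w_k$. Choose $c$ so that $\E[e^{cL}]-1\le c\rho^{-1/2}$. Chernoff's bound gives $\PP(X>\rho^{-1/2}m+x)\le e^{-cx}$.

Replacing $t_k$ by $\lfloor t_k\rfloor$ and $w_k$ by $\lceil w_k\rceil+1$ enlarges every window and increases $m$ by at most $CK$. There are at most $(Cv)^{2K+1}$ such integer pairs $(\mathbf t,\mathbf w)$. A union bound completes the proof.
\end{proof}

For an integer $1\le g\le K$, \emph{column} $i$ consists of the nodes in $(ig,(i+1)g]$. \emph{Box} $(i,j)$ is the product of this column and the time interval $[jg,(j+1)g)$.

\begin{lemma}\label{boxes}
Give nonnegative weights to the packets, with weight zero on routes of $2g$ or more links. Let $X_{ij}$ be the total weight born in box $(i,j)$. Suppose that $\|X_{ij}\|_3\le\gamma g$, and that the $X_{ij}$ are independent within each of the four parity classes of $(i,j)$. Then
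\[
\E\sup_{\mathbf t\in\Pi_v}(\text{total weight touched by }\mathbf t)\le C\gamma vK.
\]
\end{lemma}

\begin{proof}
We use~\cite[Lemma 3.5(i)]{martin}. For i.i.d.\ nonnegative weights $X$ on $\mathbb Z^2$, it bounds the expected maximum weight of a directed path of $n$ steps between two fixed points by $Cn\int_0^\infty\PP(X>x)^{1/2}dx$, with an absolute constant.

The boxes met by the segments $\{k\}\times[t_{k-1},t_k]$ lie on a directed path of at most $CvK/g$ steps between two fixed corners. A touched packet of positive weight is born in such a box, or in its translate by one or two columns upstream. Fix one of these three translations and one parity class, and set the other weights to zero. The weights are then independent and stochastically dominated by a variable with tail $\min\{1,(\gamma g/x)^3\}$. For this variable the integral is $3\gamma g$. Summing the twelve cases proves the lemma.
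\end{proof}

The next weight measures how far a packet exceeds the length that its surroundings would suggest. For a packet of rank $R$ and route $f$, let
\begin{equation}\label{omega}
\omega_y=\sum_{k\in f}(R-y-\ell_k)^++\sum_{1\le h\le\min(|f|,H^2)}(R-y-\ln h)^+.
\end{equation}
Let $\Omega_y(\mathbf t)$ be the sum of $\omega_y$ over the touched packets, including the tagged one.

\begin{lemma}\label{oversize}
For $y\ge\beta$ and $v\ge1$, we have $\E\sup_{\mathbf t\in\Pi_v}\Omega_y(\mathbf t)\le CvKB^{4/3}e^{-y/3}$.
\end{lemma}

\begin{proof}
The tagged packet contributes at most $2Ke^{-y}$ in mean. For the others, fix a power of two $g\le K$ and a column with last node $j$. Consider the routes with $g\le|f|<2g$ that start in this column, and let $r$ be their total rate. They all contain link $j$, so $r\le\mu_{\max}$. By~\eqref{long},
\begin{equation}\label{gr}
gr\le\lambda g+Cg^{-2}\qquad\text{if }g>H^2.
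\end{equation}
In particular, $gr\le CH^2$ for every $g$.

Write~\eqref{omega} as $\sum_i(R-y-c_{f,i})^+$. This sum has at most $4g$ terms, and $c_{f,i}\ge0$. Put $S=\sum_fr_f\sum_ie^{-c_{f,i}}$, summing over the routes under consideration. Clearly $S\le4gr$. We claim that also $S\le CB$.

The second sum in~\eqref{omega} contributes at most $r(1+2B)$ to $S$. The first contributes at most $\sum_k\Lambda'_k/(1+N'_k)$, where primes denote the contributions of these routes to $\Lambda_k$ and $N_k$. For $k\le j$ we have $\Lambda'_k=N'_k-N'_{k-1}$, so these terms sum to at most $\ln(1+N'_j)\le CB$. For $k>j$ we have $N'_k\ge(k-j)\Lambda'_k$ and $\Lambda'_k\le r$, so these terms sum to at most
\[
\sum_{n=1}^{2g}\frac{r}{1+nr}\le\ln(1+2gr)\le CB.
\]
This proves the claim.

By convexity, $\E[\omega_y^n]\le(4g)^{n-1}n!\,e^{-y}\sum_ie^{-c_{f,i}}$. The weight $X$ born on these routes in one box is compound Poisson. Hence the first three cumulants of $X/g$ are at most $Ce^{-y}S\le C\delta$, where $\delta=Be^{-y}\min(1,gr)\le1$. It follows that $\|X\|_3\le C\delta^{1/3}g$.

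Apply Lemma~\ref{boxes} for each $g$, taking the largest $r$ over all columns. It remains to check that $\sum_g\min(1,gr)^{1/3}\le CB$. At most $CB$ powers of two satisfy $g\le H^2$ or $1\le\lambda g\le H$. By~\eqref{gr}, the other terms are bounded by geometric series.
\end{proof}

\subsection{The critical path and the tail of the delay}

In this subsection and the next, the tagged packet has route $[a_0,K]$. We construct a path backwards from $t_K=T$. Regard each transmission as a time interval that is open on the left and closed on the right.
\begin{itemize}
\item If no transmission on link $k$ contains $t_k$, set $t_{k-1}=t_k$, $\sigma_k=0$ and $\mathcal S_k=\emptyset$.
\item Otherwise, call the packet in transmission the \emph{carrier} $P_k$, and let $\sigma_k>0$ be the part of its length sent by time $t_k$. Take the last packet, up to and including $P_k$, that did not wait at node $k$, and let $t_{k-1}$ be its arrival time there. Let $\mathcal S_k$ be the set of packets sent on link $k$ from that one onwards and strictly before $P_k$.
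\end{itemize}
A probe is ignored in this construction. Let $\mu_ku_k$ be the total length of $\mathcal S_k$. Then
\begin{equation}\label{tau}
\tau_k:=t_k-t_{k-1}=u_k+\sigma_k/\mu_k.
\end{equation}

Call a packet \emph{early at $k$} if it leaves link $k$, or is born at node $k+1$, strictly before $t_k$. A packet that is early at $k-1$ and uses link $k$ is also early at $k$. In the first case above, this holds because the link is idle just before $t_k$. In the second, the packet leaves by time $t_{k-1}<t_k$. Thus \emph{an early packet stays early}.

The members of $\mathcal S_k$ are early at $k$ but not at $k-1$, and $P_k$ is early at neither. Therefore the sets $\mathcal S_k$ are disjoint, and their members and all carriers are touched. The tagged packet is not early at $K$, so it is never early. It belongs to no $\mathcal S_k$, and $t_0\le t_{a_0-1}\le0\le t_K$. Consequently,
\begin{equation}\label{Tpath}
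T\le\sum_{k=a_0}^K\Big(\frac{\sigma_k}{\mu_k}+u_k\Big)\le D:=t_K-t_0.
\end{equation}

If $P_k$ exists, let $k'$ be the last link at which the same packet is the carrier, and put $h_k=k'-k+1$. Set $d_k=(\sigma_k-\varphi(\ln h_k))^+$ if $P_k$ exists and $h_k\le H^2$, and $d_k=0$ otherwise. For any one carrier, the values $h_k$ are distinct and do not exceed its number of links. So~\eqref{lip} and~\eqref{omega} give, for $y\ge0$,
\begin{equation}\label{excess}
\sum_k(\sigma_k-\varphi(\ell_k))^++\sum_kd_k\le2\kappa K(1+y)+\kappa\,\Omega_y(\mathbf t).
\end{equation}

\begin{lemma}\label{tail}
There is a constant $C_0$ such that $\PP(D>vK)\le Ce^{-cv}$ for $v\ge C_0B$. In particular, $\|T\|_4\le CKB$.
\end{lemma}

\begin{proof}
Suppose that $vK<D\le2vK$, so that $\mathbf t\in\Pi_{2v}$. Apply Lemma~\ref{windows} to all routes, with $w_k=\tau_k$. Outside an event of probability $e^{-cz}$,
\[
\sum_k\mu_ku_k\le\sqrt\rho\sum_k\mu_k\tau_k+CK\ln(4v)+z.
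\]
Combining this with~\eqref{ellB}, \eqref{tau} and~\eqref{excess}, we get
\[
(1-\sqrt\rho)\mu_{\min}vK\le CK(B+y+\ln v)+z+\kappa\,\Omega_y(\mathbf t).
\]
Take $y=\eta v$ and $z=\eta vK$ for a small constant $\eta$, and then take $C_0$ large. The inequality forces $\Omega_y(\mathbf t)\ge cvK$. By Lemma~\ref{oversize} and Markov's inequality,
\[
\PP(vK<D\le2vK)\le e^{-c\eta vK}+CB^{4/3}e^{-\eta v/3}\le Ce^{-cv}.
\]
Summing over $v,2v,4v,\dots$ proves the lemma.
\end{proof}

\subsection{Upper bound on the delay}

The last proof loses a constant factor because it counts every touched packet. We now show that most touched packets travel too slowly to belong to any $\mathcal S_k$.

\begin{proposition}\label{upper}
$\PP(T>\Phi_{a_0,K}+CK\beta)\le CB^{-4}$.
\end{proposition}

\begin{proof}
\emph{Step 1: rare routes.} Let $f=[a,b]$ have $h$ links. A route $[a',b']$ is a \emph{companion} of $f$ if $a\le a'\le a+h/B$ and $b'\ge b-h/B$. Call $f$ \emph{common} if $h\le H^2$ and its companions have total rate at least $B^{-4}$. Otherwise call it \emph{rare}.

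The rare routes through a link $k$ have total rate at most $C/B$. To see this, consider first those with $h>H^2$. Cross packets contribute at most $C/H$, by~\eqref{long}. Source packets contribute only if $K>H^2$, and then $\lambda\le1/H$.

Group the remaining rare routes through $k$ by the power of two $g$ with $g\le h<2g$. There are at most $CB$ groups. Divide each into at most $CB^2$ cells, within which both endpoints vary by at most $g/B$. All the routes in a cell are companions of the one that starts first, so their total rate is below $B^{-4}$. Summing over cells gives the bound $C/B$.

\emph{Step 2: escorts.} Consider a Poisson packet born at time $s$ on a common route $f=[a,b]$ with $h$ links. Call it \emph{escorted} if $h\le B^6$, or if a Poisson packet of rank at least $\ln h-6\beta$ is born on a companion route during $[s-h,s)$. Otherwise call it \emph{unescorted}. The latter has probability at most $e^{-B^2}$.

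An escorted packet reaches each node $i\in f$ no earlier than
\begin{equation}\label{slow}
s+\varphi(\ln h)\sum_{k=a}^{i-1}\frac1{\mu_k}-Ch\beta.
\end{equation}
For $h\le B^6$ this is trivial, since $\varphi(\ln h)\le C\beta$. Otherwise, the escort is born earlier and no further upstream, so it is ahead on all shared links. Its length is at least $\varphi(\ln h)-C\beta$, and its head start is at most $h$. It misses at most $2h/B$ links of $f$, each worth at most $CB$ in~\eqref{slow}. This proves~\eqref{slow}.

Now give each unescorted packet its length as weight, and take $g=\min(K,\lceil H^2\rceil)$. The weight $X_{ij}$ depends only on births in columns $i,i+1$ and rows $j-1,j$. Thus the independence condition of Lemma~\ref{boxes} holds. The total length born in a box has sixth-moment norm at most $Cg^2$, and $\PP(X_{ij}>0)\le Cg^2e^{-B^2}$. By H\"older's inequality and $g\le2e^{2B}$,
\[
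\|X_{ij}\|_3\le Cg^2\big(g^2e^{-B^2}\big)^{1/6}\le CgB^{-5}.
\]

Apply Lemmas~\ref{boxes}, \ref{oversize} and~\ref{tail} with $v=C_0B$ and $y=21\beta$, and use Markov's inequality. With probability at least $1-CB^{-4}$, we have $D\le C_0BK$, we have $\Omega_y(\mathbf t)\le K$, and the touched unescorted packets have total length at most $K$. On this event, \eqref{excess} gives
\begin{equation}\label{small}
\sum_k(\sigma_k-\varphi(\ell_k))^++\sum_kd_k\le CK\beta.
\end{equation}

\emph{Step 3: shorter windows.} Let $Q\in\mathcal S_i$ be escorted, with route $f=[a,b]$ of $h$ links and birth time $s$. Take $k\in[a,i-1]$ such that $P_k$ exists. As $Q$ is not early at $k$, it either is $P_k$ or is behind $P_k$. As $Q$ is early at $i$, the packet $P_k$ either has left the path before link $i$ or is early at $i$ too. In both cases, it is not a carrier at link $i$ or later. Hence $h_k\le h\le H^2$, and
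\[
\sigma_k\le\varphi(\ln h)+d_k.
\]
This also holds when there is no carrier at $k$.

The packet $Q$ reaches node $i$ by time $t_{i-1}+u_i$. Comparing this with~\eqref{slow} and using~\eqref{tau}, the terms in $\varphi(\ln h)$ cancel, and we obtain
\begin{equation}\label{short}
t_{a-1}\le s\le t_{a-1}+\sum_{k\in f}w_k,\qquad w_k:=u_k+d_k/\mu_k+C\beta.
\end{equation}

\emph{Step 4: closing the estimate.} On the event of Step 2, $\sum_kw_k\le CKB$. We use Lemma~\ref{windows} twice, with $v=CB$ and $z=CK\beta$, at a further cost of $CB^{-4}$ in probability. For the common routes we use the windows~\eqref{short}. For the rare routes we use $\tau_k$ in place of $w_k$. Adding the unescorted packets accounts for all members of the disjoint sets $\mathcal S_k$, so
\[
\sum_k\mu_ku_k\le\sqrt\rho\sum_k\mu_kw_k+\frac CB D+CK\beta
\le\sqrt\rho\sum_k\mu_ku_k+CK\beta.
\]
Since $\rho<1$, we get $\sum_ku_k\le CK\beta$. Together with~\eqref{Tpath} and~\eqref{small}, this proves the proposition.
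\end{proof}

\subsection{Lower bound on the delay}

One long packet does not suffice for a matching lower bound, because it may leave or be erased, and $N_k$ may rise and fall along the path. We instead arrange a succession of long packets ahead of the tagged one. The first task is to choose where to look for them.

For an interval $Z$ of nodes and $k\ge\max Z$, put $\theta_Z(k)=\sum_{j\in Z}\theta_jq(j,k)$. A cross packet's chance of leaving does not depend on where it entered, so
\begin{equation}\label{memoryless}
\theta_Z(k')=\theta_Z(k)\,q(k,k'),\qquad k'\ge k\ge\max Z.
\end{equation}

\begin{lemma}\label{zones}
There are disjoint intervals of nodes $Z_n=[a_n,b_n]$, $n=1,2,\dots$, listed from left to right, numbers $g_n>0$, and a set $\mathcal E$ of links containing every $[a_n,b_n)$, such that
\[
\sum_ng_n\le CK,\qquad|\mathcal E|\le CK/B,\qquad N_k^{\rm c}\le C+CB^4V(k)\quad\text{for }k\notin\mathcal E.
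\]
Here $V_n(k)=g_n\theta_{Z_n}(k)$, and $V(k)=V_n(k)$ for the last $n$ with $b_n\le k$. If there is no such $n$, then $V(k)=0$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ consist of the intervals $(ig,(i+1)g]\subseteq[1,K]$ for which $g\le H^2$ is a power of two. Then $\sum_{I\in\mathcal D}|I|\le CKB$.

By~\eqref{long}, the terms of $N_k^{\rm c}$ with $k-j+1>H^2$ sum to at most $C$. Every other $j\le k$ lies in an interval $I\in\mathcal D$ with $|I|\le k-j+1<2|I|$. This interval is contained in $[1,k]$, and at most two intervals of each size occur. Therefore
\[
N_k^{\rm c}\le C+CB\max_{I\in\mathcal D,\ I\subseteq[1,k]}|I|\,\theta_I(k).
\]

Cut each $I\in\mathcal D$ into at most $2B^2$ intervals of diameter at most $|I|/B^2$. Keep a piece $J$ that maximizes $\theta_J(\max I)$, and give it the allowance $|I|/B$. By~\eqref{memoryless}, $\theta_J(k)\ge\theta_I(k)/(2B^2)$ for all $k\ge\max I$.

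Merge kept pieces that share a node, adding their allowances. This gives disjoint intervals $Z_n$ with allowances $g_n$. The allowances sum to at most $CK$, and the diameters to at most $CK/B$. Let $\mathcal E=\bigcup_n[a_n,b_n)$. For $k\notin\mathcal E$, every $Z_n$ that meets $[1,k]$ is contained in it. Hence
\[
N_k^{\rm c}\le C+CB^4\max_{n:\,b_n\le k}V_n(k).
\]

Finally, scan from left to right, and discard $Z_n$ if the last retained interval $Z_{n'}$ has $V_{n'}(b_n)\ge V_n(b_n)$. Leave $\mathcal E$ unchanged. By~\eqref{memoryless}, each comparison remains valid at all later links. The maximum is therefore attained by the last retained interval.
\end{proof}

\begin{proposition}\label{lower}
If the tagged packet has route $[1,K]$, then $\PP(T<\Phi_{1,K}-CK\beta)\le CB^{-4}$. This remains true if one further independent packet is added at a fixed node and time.
\end{proposition}

\begin{proof}
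Put $M=\lceil B\rceil$ and $V_0(k)=K\lambda p_s(k-1)$. Let $\lev(x)$ be the largest $m\in\{1,\dots,M\}$ with $B^5e^m\le x$, or 0 if there is none. By~\eqref{Nk}, \eqref{ellB} and Lemma~\ref{zones},
\begin{equation}\label{level}
m_k:=\lev\big(\max\{V_0(k),V(k)\}\big)\ge\ell_k-C\beta,\qquad k\notin\mathcal E.
\end{equation}

\emph{Step 1: the source ladder.} For each $1\le m\le\lev V_0(1)$, look for a source packet $W_{0,m}$ that
\begin{itemize}
\item is born in $(-mK/M,\,-(m-1)K/M)$ with rank at least $m$, and
\item uses every link $k$ with $\lev V_0(k)\ge m$.
\end{itemize}
Here and below, take the earliest candidate. The number of candidates is Poisson with mean at least $B^5/M\ge B^2$. So all these packets exist with probability at least $1-Me^{-B^2}$, and we work on this event. Let $W_{0,0}$ be the tagged packet. Each $W_{0,m}$ is ahead of $W_{0,m-1}$.

\emph{Step 2: the cross ladders.} The \emph{base} of $Z_n$ is $W_{0,\lev V_0(b_n)}$. It uses links $1,\dots,b_n$. Let $s_n$ be the time at which it reaches node $a_n$. This time and the source ladder are independent of the cross packets born in $Z_n$.

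Split the cross packets that are born in $Z_n$ and use link $b_n$ into $M$ independent Poisson streams of equal rate. Do so in order of birth node, splitting the traffic of a node at random where necessary. Then no birth node of stream $m$ is upstream of a birth node of stream $m-1$. Each stream has rate $\theta_{Z_n}(k)/M$ on link $k\ge b_n$.

For each $1\le m\le\lev V_n(b_n)$, look in stream $m$ for a packet $W_{n,m}$ that
\begin{itemize}
\item is born in $(s_n-mg_n/M,\ s_n-(m-1)g_n/M)$ with rank at least $m$, and
\item uses every link $k\ge b_n$ with $\lev V_n(k)\ge m$.
\end{itemize}
Given $s_n$, the number of candidates is Poisson with mean at least $B^5/M^2\ge B^2$. Thus ladder $n$ is incomplete with probability at most $Me^{-B^2}$.

In a complete ladder, $W_{n,1}$ is ahead of the base. For $m\ge2$, the packet $W_{n,m}$ is born before $W_{n,m-1}$ and no further upstream, so it is ahead of it. Let $W_{n,0}$ be the tagged packet.

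\emph{Step 3: following the ladders.} Define
\[
I_n=\{k:\ b_n\le k<a_{n+1},\ V_n(k)>V_0(k)\},
\]
with $a_{n+1}=K+1$ for the last interval. Since $q(k,k+1)\le1-\varepsilon_k$, the ratio $V_n/V_0$ is nonincreasing. So $I_n$ is empty or is an interval starting at $b_n$.

To each link $k$ outside $\bigcup_n[a_n,b_n)$ we assign a \emph{guide} $G_k$. It is $W_{n,\lev V_n(k)}$ if $k\in I_n$ and ladder $n$ is complete, and $W_{0,\lev V_0(k)}$ otherwise. Let $t'_k$ be the time at which $G_k$ leaves link $k$, and put $t'_0=-K$.

By the orderings above, every $W_{0,m}$ with $m\le\lev V_0(k)$ leaves link $k$ no earlier than $t'_k$. In particular, $T\ge t'_K$ and $s_n\ge t'_{a_n-1}$. The guide $G_{b_n}$ reaches node $b_n$ no earlier than $s_n-g_n$. Any other guide $G_k$ reaches node $k$ no earlier than $t'_{k-1}$, because the levels within each ladder are nonincreasing in $k$. Writing $L(G)$ for the length of $G$, we obtain
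\[
t'_{b_n}\ge t'_{a_n-1}-g_n+\frac{L(G_{b_n})}{\mu_{b_n}},\qquad
t'_k\ge t'_{k-1}+\frac{L(G_k)}{\mu_k}\quad\text{for the other guides}.
\]

Let $\mathcal E'$ be the union of the $I_n$ whose ladders are incomplete. Outside $\mathcal E\cup\mathcal E'$, the guide has rank at least $m_k$. Summing the inequalities gives
\[
T\ge\sum_{k\notin\mathcal E\cup\mathcal E'}\frac{\varphi(m_k)}{\mu_k}-K-\sum_ng_n.
\]
By Markov's inequality, $|\mathcal E'|\le K/B$ except with probability $BMe^{-B^2}$. The omitted links then contribute at most $CK$ to $\Phi_{1,K}$, by~\eqref{ellB}. The claim follows from~\eqref{lip} and~\eqref{level}. An added packet affects neither the independence nor the orderings that we used.
\end{proof}

\subsection{From the delay to the AoI and PAoI}

\begin{proof}[Proof of Theorem~\ref{main}]
Deleting the links after a given one preserves~\eqref{H} and changes nothing upstream. So Lemma~\ref{tail} and both propositions apply to every initial part of the connection. Proposition~\ref{upper} and the Cauchy--Schwarz inequality give
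\[
\|(T-\Phi_{a,b})^+\|_2\le CK\beta+\|T\|_4\,(CB^{-4})^{1/4}\le CK\beta.
\]

Next, $T\ge\Phi_{a,b}-CK\beta$ with probability at least $1-CB^{-4}$. For $a=1$, this is Proposition~\ref{lower}. For $a>1$, send a probe from node 1 at time $-\Phi_{1,a-1}-C_1K\beta$, with $C_1$ a large constant. By Proposition~\ref{upper}, it reaches node $a$ before time 0, and so stays ahead of the tagged packet. By Proposition~\ref{lower}, it leaves link $b$ no earlier than $\Phi_{a,b}-CK\beta$. Each statement fails with probability at most $CB^{-4}$. Since $\Phi_{a,b}\le CKB$, we get $\|(\Phi_{a,b}-T)^+\|_2\le CK\beta$. This proves~\eqref{main1}.

The variable $\nu Y$ is exponential with mean 1. By~\eqref{age},
\[
|\bar\Delta-1/\nu-\Phi_{a,b}|=\big|\E[\nu Y(T-\Phi_{a,b})]\big|\le\sqrt2\,\|T-\Phi_{a,b}\|_2,
\]
which proves~\eqref{main2} without any independence between $Y$ and $T$. Finally, \eqref{main3} follows from Lemma~\ref{tail} and $\PP(Y>z/\nu)=e^{-z}$.
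\end{proof}

\section{Evaluation on reference topologies}\label{sec:eval}

In this section, lengths are exponential and~\eqref{A1} holds. Each service time then has the same law as in~\cite{source}, and only the dependence between hops differs. Implied constants may also depend on the fixed parameters of each scenario. We repeatedly use $\sum_{k\le K}\ln(K/k)\le K$.

\subsection{Line network}

In the error-free line network of~\cite{source}, source $j$ enters at node $j$ with rate $\lambda_j$, and all packets travel to the end. The inter-satellite links have rate 1, and the last link has a fixed rate $\mu_{\rm DL}$. Let $\bar\Delta_j$ be the average AoI of source $j$.

That paper also considers two age-aware schedulers. Oldest Packet First (OPF) selects the waiting packet that was born first. Highest Age First (HAF) selects the waiting source with the highest age at the node. We measure this age from the birth of the last packet of that source which the node has forwarded. We take both schedulers to be non-preemptive and to serve each source's packets in order.

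\begin{corollary}\label{line}
In the error-free line network, the following hold as $K\to\infty$.
\begin{enumerate}
\item Under FCFS with $\lambda_j=\Lambda/K$ and $\Lambda>0$ fixed,
\[
\bar\Delta_j=(K-j+1)\ln K+O(K\ln\ln K)
\]
uniformly in $j$. The Jain index $(\sum_j\bar\Delta_j)^2/(K\sum_j\bar\Delta_j^2)$ tends to $3/4$.
\item Under FCFS, the infimum of $K^{-1}\sum_j\bar\Delta_j$ over all rates satisfying~\eqref{A1} is $\frac12K\ln K+O(K\ln\ln K)$.
\item With the rates of part 1, any stationary regime under OPF or HAF has $\bar\Delta_j\ge(K-j+1)\ln K-O(K\ln\ln K)$ for every $j$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $H=K$, so that $B=\ln K$. In part 1, $N_k=\Lambda k(k+1)/(2K)$, and hence $\ell_k=B+O(1+\ln(K/k))$. Theorem~\ref{main} gives the ages. The index tends to $(1/2)^2/(1/3)$.

For part 2, equal rates give the upper bound. If more than $K/B$ sources have $\lambda_j<1/(KB^2)$, then $\bar\Delta_j\ge1/\lambda_j$ makes the average at least $KB$. Otherwise, take any $k\ge4K/B$. At least $k/4$ of the first $\lceil k/2\rceil$ sources have rate at least $1/(KB^2)$. Thus $N_k\ge k^2/(8KB^2)$ and $\ell_k\ge B-C\beta$. Theorem~\ref{main} now gives the lower bound.

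For part 3, we may assume $j\le K-K/B$. Let $-Y$ be the last birth time of source $j$ before 0. With probability $1-O(1/B)$, two events hold. First, $Y\le K\beta/\Lambda$. Second, a source in $(j,j+K/B]$ generates a packet $W$ of length at least $B-3\beta$ during $(-Y-K,-Y)$; the mean number of such packets has order $B^2$.

No packet $Q$ of source $j$ born after 0 can overtake $W$. Under OPF, this is because $W$ is older. Under HAF, when $Q$ is eligible at a node, that node has forwarded a packet of source $j$ born at time $-Y$ or later. If $W$ is still waiting there, its source has the higher age.

On these events, $W$ is not delivered before a deterministic time $s=(K-j+1)B-CK\beta$. The claim is trivial if $s\le0$. Otherwise, the age of source $j$ at time $s$ is at least $s$, and stationarity gives $\bar\Delta_j\ge s(1-O(1/B))$.
\end{proof}

In the independent model, the FCFS ages of part 1 are all $O(K)$. With persistent lengths, the extra logarithm appears at every fixed positive load.

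\subsection{Dumbbell topology and short cross flows}

Suppose that $\psi_k\ge\psi_0$ for a fixed $\psi_0>0$. This includes the dumbbell of~\cite{source}, where cross traffic shares a single link.

\begin{corollary}\label{rate}
If the links are error-free and $\psi_k\ge\psi_0$ for all $k$, then
\[
\bar\Delta=\frac1\lambda+\ln(1+\lambda K)\sum_{k=1}^K\frac1{\mu_k}+O\big(K\ln\ln(16+\lambda K)\big).
\]
In particular, $\bar\Delta=O(K)$ if and only if $\lambda K$ stays bounded away from $0$ and $\infty$.
\end{corollary}

\begin{proof}
Take $H=16+\lambda K+1/\psi_0$. Since $N_k^{\rm c}\le\mu_{\max}/\psi_0$, we have $\ell_k=\ln(1+\lambda K)+O(1+\ln(K/k))$. Apply Theorem~\ref{main}.
\end{proof}

A Poisson source should therefore keep a bounded mean number of updates in flight, however long the path is. The error-free approximation $1/\lambda+\sum_k1/\alpha_k$ of~\cite{source} is instead minimized at a rate of order $K^{-1/2}$. At that rate, the AoI with persistent lengths is $(\frac12+o(1))\ln K\sum_k1/\mu_k$.

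The formula also quantifies the benefit of erasures, which~\cite{source} observed near congestion. Keep $\psi_k\ge\psi_0$, fix $\lambda>0$, and take $\mu_k=1$ and $\varepsilon_k=\gamma(\ln K)/K$ with $0\le\gamma\le1$. Then $1/\nu=O(K^\gamma)$ and $\ell_k=(1-\gamma k/K)\ln K+O(1+\ln(K/k))$. Theorem~\ref{main} gives
\[
\bar\Delta=\Big(1-\frac\gamma2\Big)K\ln K+O(K\ln\ln K).
\]
Erasures remove the long packets that lead convoys, and can halve the age even at a low fixed load.

\subsection{Homogeneous path}

Finally, let $\mu_k=1$, $\varepsilon_k=0$ and $\psi_k=\psi\in(0,1]$. Take $\theta_1=\bar\theta$ and $\theta_k=\psi\bar\theta$ for $k>1$, so that every link carries the same fixed cross load $\bar\theta>0$. The parameters $\lambda$ and $\psi$ may depend on $K$ in any way consistent with~\eqref{A1}.

\begin{corollary}\label{homog}
On this path, with $H=16+\lambda K+\min(K,1/\psi)$, both $\E[T]$ and $\bar\Delta-1/\lambda$ equal
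\[
K\ln H+O(K\ln\ln H).
\]
The mean delay is within a bounded factor of Kleinrock's value $K/(1-\lambda-\bar\theta)$ if and only if both $\lambda K$ and $\min(K,1/\psi)$ stay bounded.
\end{corollary}

\begin{proof}
Here $N_k=\lambda k+\bar\theta(1-(1-\psi)^k)/\psi$. The last term has the order of $\min(k,1/\psi)$, so $\ell_k=\ln H+O(1+\ln(K/k))$. Apply Theorem~\ref{main}, and note that $\E[T]\ge K$.
\end{proof}

The amount of cross traffic is thus not what justifies the independence assumption. On this path, it gives the right order exactly when packets do not travel far together in large numbers.

\section{Conclusions and future work}\label{sec:concl}

We determined the delay and average AoI on an FCFS path with persistent light-tailed packet lengths, overlapping cross traffic and erasures, up to an error $O(K\ln\ln H)$. The main term is computed directly from the traffic equations, with each stream weighted by its hop count. For exponential lengths, it changes both the growth of the age in the line network and the order of the update rate suggested by the $M/M/1$ approximation.

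Several questions remain. We do not know whether the error can be reduced to $O(K)$. Our constants are not explicit and deteriorate as the load approaches one, so the theorem gives no numerical prediction for short paths or in heavy traffic. For bounded lengths, the leading constant is still open. The lower bound uses the fact that cross packets leave independently of where they entered, and it would be useful to remove this condition. Time-varying link rates and erasures that depend on packet length are also outside our model.

\end{document}
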